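\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TSD}{\mathrm{TSD}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Approximation of tempered stable distributions]{A short proof of the compound Poisson approximation to tempered stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we give a short proof of the theorem of Barman, Upadhye and Vellaisamy on approximating a tempered stable distribution (TSD), with stability indices in $[0,1)$, by compound Poisson distributions (CPD). The proof uses Fourier inversion and Taylor's formula. For each fixed TSD, it improves their rate $n^{-1/5}$ in the Kolmogorov distance to the exact rate $n^{-1}$. We also show that their two other bounds, for $\alpha$-stable approximation with $0<\alpha<1$ and for the smooth Wasserstein distance between two TSD, fail as stated, and we prove corrected versions.
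\end{abstract}

\maketitle

\section{Introduction}

\noindent
A classical fact in probability approximation is that an infinitely divisible distribution with characteristic function (cf) $\phi$ is the limit of the compound Poisson distributions (CPD) with cf $\exp(n(\phi^{1/n}-1))$. F\'eray {\it et al.} \cite[Section 3.3]{FMN} estimated the error in the Kolmogorov distance $d_K$ for stable distributions. Arras and Houdr\'e \cite{AH} treated wider classes by combining a Stein characterization with Fourier techniques. More recently, Barman and Vellaisamy \cite{BV} considered linear combinations of bilateral-gamma random variables (rvs).

\vskip 2ex
\noindent
Tempered stable distributions (TSD), which go back to Koponen \cite{Kop}, arise by damping a stable L\'evy measure exponentially; see \cite{KT,Ros}, and see \cite{GS} for a different, lattice-valued, compound Poisson approximation. Let $X$ have a TSD with stability indices in $[0,1)$, and let $X_n$ have the above CPD. The first result announced by Barman, Upadhye and Vellaisamy \cite[Theorem 4.1]{BUV}, which we regard as their main theorem, is
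\begin{equation}\label{old}
d_K(X_n,X)\le c\,\big(|C_1(X)|+|C_2(X)|\big)^{2/5}\,n^{-1/5},\qquad n\ge1,
\end{equation}
where $C_j(X)$ is the $j$th cumulant and $c$ does not depend on $n$. They deduce it from \cite[Proposition 4.11]{AH}. In doing so they take the density of $X$ to be bounded, which is not true of every TSD (see Remark \ref{rem:main}).

\vskip 2ex
\noindent
In this article, we prove \eqref{old} directly, for the whole parameter range and with the rate $1/n$. The rv $X_n$ is the L\'evy process of $X$ observed at a random time with mean $1$ and variance $1/n$. We expand the distribution function of the process in the time variable. The linear term has mean zero, and the remainder has mean $O(1/n)$. No Stein identity, smoothing inequality or density estimate is needed, and the cf of $X_n$ is never estimated. The complete argument consists of Lemmas \ref{lem:int} and \ref{lem:taylor} and the proof of Theorem \ref{thm:main}.

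\vskip 2ex
\noindent
The idea of expanding about the mean of a Poisson time is old. It underlies the Sz\'asz operators \cite{Sz} and the probabilistic proof of Hille's exponential formula, see Chung \cite{Ch}. For bounded analytic operator semigroups, that formula (also called the Dunford--Segal approximation) is known to converge at the rate $1/n$, see \cite{GT,GKT}. These works are the closest to ours in method, but we use none of their results. In our setting one elementary integral does the work of analyticity.

\vskip 2ex
\noindent
The article \cite{BUV} contains two more approximation theorems, and neither holds as stated. In \cite[Theorem 4.3]{BUV}, the distance to an $\alpha$-stable distribution, $0<\alpha<1$, is claimed to be $O(\lambda^{\alpha+1/2})$, where $\lambda$ is the larger tempering parameter. We show that its exact order is $\lambda^\alpha$ as $\lambda\downarrow0$, with the other parameters fixed. The bound of \cite[Theorem 4.5]{BUV} vanishes for certain pairs of distinct TSD. We show that it becomes valid once its last term is replaced by a coupling distance.

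\vskip 2ex
\noindent
The article is arranged as follows. Section \ref{sec:pre} fixes the notation and recalls the standard facts we use. Section \ref{sec:exp} gives the expansion in time. Section \ref{sec:bounds} contains the compound Poisson bound, its optimality, and the two corrected bounds.

\section{Preliminary results}\label{sec:pre}

\subsection{Tempered stable distributions}
Let $m_j,\lambda_j\in(0,\infty)$ and $\alpha_j\in[0,1)$ for $j=1,2$, and put
\begin{equation}\label{levy}
\nu(du)=\left(\frac{m_1e^{-\lambda_1u}}{u^{1+\alpha_1}}\mathbf{I}_{(0,\infty)}(u)+\frac{m_2e^{-\lambda_2|u|}}{|u|^{1+\alpha_2}}\mathbf{I}_{(-\infty,0)}(u)\right)du.
\end{equation}
We write $X\sim\TSD(m_1,\alpha_1,\lambda_1,m_2,\alpha_2,\lambda_2)$ when $X$ has the cf $\phi=e^{\Psi}$, where
\[
\Psi(z)=\int_\R(e^{izu}-1)\,\nu(du),\qquad z\in\R.
\]
As usual, $\phi^{t}$ means $e^{t\Psi}$. The cumulants are $C_k(X)=\int u^k\nu(du)$. We set
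\[
\kappa=\int_\R|u|\,\nu(du)<\infty,\qquad R(z)=-\re\Psi(z)=\int_\R(1-\cos zu)\,\nu(du)\ge0 .
\]
Splitting $\nu$ at the origin gives $\Psi=-g_1-\overline{g_2}$, where $g_j(0)=0$ and, by the gamma integral, $g_j'(z)=-im_j\Gamma(1-\alpha_j)(\lambda_j-iz)^{\alpha_j-1}$. Thus, with principal branches,
\begin{equation}\label{g}
g_j(z)=\begin{cases}
m_j\alpha_j^{-1}\Gamma(1-\alpha_j)\big((\lambda_j-iz)^{\alpha_j}-\lambda_j^{\alpha_j}\big),&\alpha_j>0,\\[2pt]
m_j\log(1-iz/\lambda_j),&\alpha_j=0.
\end{cases}
\end{equation}

Let $(L_t)_{t\ge0}$ be a L\'evy process with $\E e^{izL_t}=e^{t\Psi(z)}$, and let $F_t(x)=\PP(L_t\le x)$. In particular, $F_1$ is the distribution function of $X$. The process is the sum of its jumps, which form a Poisson point process with intensity $dt\,\nu(du)$, see \cite[Section 19]{Sato}.

Taking $\alpha_1=\alpha_2=\alpha\in(0,1)$ and $\lambda_1=\lambda_2=0$ in \eqref{levy} gives a measure $\nu_\alpha$. The distribution with cf $\exp\int(e^{izu}-1)\nu_\alpha(du)$ is the $\alpha$-stable distribution $S(m_1,m_2,\alpha)$. It has the same description in terms of jumps.

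\subsection{Distances and the inversion formula}
The Kolmogorov and smooth Wasserstein distances between rvs $Y$ and $Z$ are
\begin{align*}
d_K(Y,Z)&=\sup_{x\in\R}|\PP(Y\le x)-\PP(Z\le x)|,\\
d_{\mathcal H_3}(Y,Z)&=\sup_{h\in\mathcal H_3}|\E h(Y)-\E h(Z)|,
\end{align*}
where $\mathcal H_3$ consists of the three times differentiable $h:\R\to\R$ with $|h^{(k)}|\le1$ for $k=0,1,2,3$.

We use the inversion formula in the form of Gil-Pelaez \cite{GP}. If $F$ is a distribution function with cf $\varphi$, then at each continuity point $x$ of $F$,
\begin{equation}\label{inv}
F(x)=\frac12-\frac1\pi\lim_{\varepsilon\downarrow0}\int_\varepsilon^{1/\varepsilon}\im\big(e^{-izx}\varphi(z)\big)\frac{dz}{z}.
\end{equation}

\section{An expansion in time for tempered stable distributions}\label{sec:exp}

\subsection{An integrability property}
The following lemma is the only step of the main proof that uses the form of $\nu$.

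\begin{lem}\label{lem:int}
For every TSD and every integer $k\ge1$,
\[
A_k:=\frac1\pi\int_0^\infty|\Psi(z)|^k\,e^{-R(z)/2}\,\frac{dz}{z}<\infty .
\]
\end{lem}

\begin{proof}
The integrand is bounded near $0$, since $|\Psi(z)|\le\kappa z$. By \eqref{g}, as $z\to\infty$, $g_j(z)$ is asymptotic to a positive multiple of $e^{-i\pi\alpha_j/2}z^{\alpha_j}$ if $\alpha_j>0$, and of $\log z$ if $\alpha_j=0$. Since $\cos(\pi\alpha_j/2)>0$, there are $K,\delta>0$ such that, for large $z$,
\[
|g_j(z)|\le K\re g_j(z)\quad\text{and}\quad\re g_j(z)\ge\delta\log z,\qquad j=1,2.
\]
Adding over $j$ gives $|\Psi|\le KR$ and $R\ge2\delta\log z$. Hence
\[
|\Psi|^ke^{-R/2}\le K^kR^ke^{-R/2}=O(e^{-R/4})=O(z^{-\delta/2}),
\]
and the integral converges at infinity.
\end{proof}

\subsection{Expansion of the distribution function}
For $k\ge1$ and $x\in\R$, define
\[
D_k(x)=-\frac1\pi\int_0^\infty\im\big(e^{-izx}\Psi(z)^ke^{\Psi(z)}\big)\frac{dz}{z}.
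\]
As $|e^\Psi|=e^{-R}\le e^{-R/2}$, the integral converges absolutely and $|D_k(x)|\le A_k$.

\begin{lem}\label{lem:taylor}
Let $B=\max\{4+2A_1,\,A_2/2\}$. If $t\ge0$ and $x$ is a continuity point of $F_t$ and $F_1$, then
\begin{equation}\label{taylor}
\big|F_t(x)-F_1(x)-(t-1)D_1(x)\big|\le B\,(t-1)^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $t\ge1/2$. For $s$ between $1$ and $t$ we have $|e^{s\Psi}|\le e^{-R/2}$, so Taylor's formula for $s\mapsto e^{s\Psi}$ gives
\[
\big|e^{t\Psi}-e^{\Psi}-(t-1)\Psi e^{\Psi}\big|\le\tfrac12(t-1)^2|\Psi|^2e^{-R/2}.
\]
By \eqref{inv}, the left side of \eqref{taylor} is therefore at most $\frac12A_2(t-1)^2$.

If $t<1/2$, then $2|t-1|>1$, and the left side of \eqref{taylor} is at most $1+A_1|t-1|\le(4+2A_1)(t-1)^2$.
\end{proof}

\section{Bounds for the approximations}\label{sec:bounds}

\noindent
We begin with the compound Poisson approximation.

\begin{thm}\label{thm:main}
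Let $X\sim\TSD(m_1,\alpha_1,\lambda_1,m_2,\alpha_2,\lambda_2)$, with $m_j,\lambda_j>0$ and $\alpha_j\in[0,1)$, and let $X_n$ have the cf $\exp(n(\phi^{1/n}-1))$. Then
\[
d_K(X_n,X)\le\frac Bn,\qquad n\ge1,
\]
where the constant $B$ of Lemma \ref{lem:taylor} depends only on the distribution of $X$. In particular, \eqref{old} holds with $c=B\,(|C_1(X)|+|C_2(X)|)^{-2/5}$.
\end{thm}

\begin{proof}
Let $N$ be a Poisson rv with mean $n$, independent of $(L_t)$, and put $T=N/n$. Then $\E T=1$, $\E(T-1)^2=1/n$ and
\[
\E e^{izL_T}=\E e^{N\Psi(z)/n}=\exp\big(n(e^{\Psi(z)/n}-1)\big).
\]
So $\PP(X_n\le x)=\E F_T(x)$. All $x$ outside a countable set are continuity points of every $F_{k/n}$, $k\ge0$. For such $x$, Lemma \ref{lem:taylor} gives
\[
|\PP(X_n\le x)-F_1(x)|=\big|\E\big[F_T(x)-F_1(x)-(T-1)D_1(x)\big]\big|\le\frac Bn .
\]
Right continuity extends the bound to all $x$. Finally, \eqref{old} follows because $n^{-1}\le n^{-1/5}$ and $C_2(X)>0$.
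\end{proof}

\noindent
The proof of \eqref{old} is now complete. One more term of the expansion shows that the rate cannot be improved.

\begin{pro}\label{pro:sharp}
In the setting of Theorem \ref{thm:main},
\[
\lim_{n\to\infty}n\,d_K(X_n,X)=\tfrac12\sup_{x\in\R}|D_2(x)|>0 .
\]
\end{pro}

\begin{proof}
Since $\Psi(-z)=\overline{\Psi(z)}$, we have
\[
D_2(x)=-\frac1{2\pi}\int_\R e^{-izx}\,\frac{\Psi(z)^2e^{\Psi(z)}}{iz}\,dz .
\]
This is the Fourier transform of an integrable function which is nonzero for $z\ne0$, because $R(z)>0$ there. So $D_2$ is continuous and not identically zero.

The two cases in the proof of Lemma \ref{lem:taylor}, with Taylor's formula taken one order further, give for the same $t$ and $x$
\[
\big|F_t(x)-F_1(x)-(t-1)D_1(x)-\tfrac12(t-1)^2D_2(x)\big|\le B'|t-1|^3,
\]
where $B'=\max\{8+4A_1+A_2,\,A_3/6\}$. Also $\E(T-1)^4=(3n^2+n)/n^4\le4/n^2$, so $\E|T-1|^3\le2n^{-3/2}$ by the Cauchy--Schwarz inequality. Putting $t=T$, taking expectations and using right continuity, we obtain
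\[
\sup_{x\in\R}\Big|\PP(X_n\le x)-F_1(x)-\frac{D_2(x)}{2n}\Big|\le\frac{2B'}{n^{3/2}},
\]
and the claim follows.
\end{proof}

\begin{rem}\label{rem:main}
(i) The constant $c$ in \eqref{old} has to depend on the distribution of $X$, so nothing is lost in Theorem \ref{thm:main}. Indeed, for $a>0$ the rv $aX$ has a TSD with parameters $m_ja^{\alpha_j},\alpha_j,\lambda_j/a$, and its approximant is $aX_n$. The left side of \eqref{old} does not depend on $a$ and is positive for large $n$, whereas both cumulants tend to $0$ with $a$.

(ii) Let $\alpha_1=\alpha_2=0$. Then $X$ is a difference of independent gamma rvs, and its density at $x>0$ is a constant multiple of
\[
\int_0^\infty(x+y)^{m_1-1}y^{m_2-1}e^{-\lambda_1(x+y)-\lambda_2y}\,dy .
\]
If $m_1+m_2\le1$, this tends to infinity as $x\downarrow0$, by Fatou's lemma. An argument that needs a bounded density misses these distributions, while Theorem \ref{thm:main} includes them.
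\end{rem}

\noindent
Next, we consider the $\alpha$-stable approximation. The upper bound below comes from the familiar fact that tempering deletes finitely many jumps of a stable process in unit time; compare \cite{Ros}.

\begin{thm}\label{thm:stable}
Let $\alpha\in(0,1)$, $X\sim\TSD(m_1,\alpha,\lambda_1,m_2,\alpha,\lambda_2)$ and $X_\alpha\sim S(m_1,m_2,\alpha)$. Then
\[
d_K(X_\alpha,X)\le\Lambda:=\frac{\Gamma(1-\alpha)}{\alpha}\big(m_1\lambda_1^\alpha+m_2\lambda_2^\alpha\big).
\]
Moreover, there are $c_0,\lambda_0>0$, depending only on $m_1,m_2,\alpha$, such that
\[
d_K(X_\alpha,X)\ge c_0\max\{\lambda_1,\lambda_2\}^\alpha\quad\text{whenever }\max\{\lambda_1,\lambda_2\}\le\lambda_0 .
\]
\end{thm}

\begin{proof}
The measure $\nu_\alpha-\nu$ is positive. Its mass is $\Lambda$, because
\[
\int_0^\infty(1-e^{-\lambda u})u^{-1-\alpha}du=\alpha^{-1}\Gamma(1-\alpha)\lambda^\alpha .
\]
Hence $X_\alpha$ is distributed as $X+Z$, where $Z$ is an independent compound Poisson rv with L\'evy measure $\nu_\alpha-\nu$. Thus $d_K(X_\alpha,X)\le\PP(Z\ne0)\le1-e^{-\Lambda}\le\Lambda$.

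For the lower bound, we may assume $\lambda_1\ge\lambda_2$, after changing the sign of both rvs if necessary. Write $X_\alpha=S_1-S_2$, where $S_1$ and $-S_2$ are the independent sums of the positive and of the negative jumps. A single jump larger than $2x$ forces $S_1>2x$. So, for $x>0$,
\[
\PP(X_\alpha>x)\ge\big(1-e^{-m_1(2x)^{-\alpha}/\alpha}\big)\,\PP(S_2\le x).
\]
The right side is asymptotic to $m_1(2x)^{-\alpha}/\alpha$ as $x\to\infty$. It is therefore at least $m_1x^{-\alpha}/4$ for $x\ge x_0$, where $x_0>0$ depends only on $m_1,m_2,\alpha$.

On the other hand, $X$ is at most the sum of its positive jumps, which has mean $m_1\Gamma(1-\alpha)\lambda_1^{\alpha-1}$. Define $M$ by $\Gamma(1-\alpha)M^{\alpha-1}=1/8$, and take $x=M/\lambda_1$. Markov's inequality gives
\[
\PP(X>x)\le m_1\Gamma(1-\alpha)\lambda_1^{\alpha-1}/x=m_1x^{-\alpha}/8 .
\]
For $\lambda_1\le M/x_0$, subtracting the two estimates yields $d_K(X_\alpha,X)\ge m_1M^{-\alpha}\lambda_1^\alpha/8$.
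\end{proof}

\begin{rem}
In \cite[Theorem 4.3]{BUV} it is asserted that $d_K(X_\alpha,X)\le c_1\lambda_1^{\alpha+1/2}+c_2\lambda_2^{\alpha+1/2}$, with $c_1,c_2$ independent of $\lambda_1,\lambda_2$. This contradicts the lower bound above as $\lambda_1=\lambda_2\downarrow0$.
\end{rem}

\noindent
Finally, we compare two TSD by the replacement method of Lindeberg and Trotter \cite{Tr}. The measure $u^2\nu(du)$ used below is Kolmogorov's canonical measure, which also underlies the extended zero bias distribution of \cite{AH}.

\begin{thm}\label{thm:two}
Let $X$ and $\widetilde X$ have TSD with L\'evy measures $\nu$ and $\widetilde\nu$ of the form \eqref{levy}. Let $(V,\widetilde V)$ be any pair of rvs with marginal distributions $u^2\nu(du)/C_2(X)$ and $u^2\widetilde\nu(du)/C_2(\widetilde X)$. Then
\begin{align*}
d_{\mathcal H_3}(\widetilde X,X)&\le|C_1(\widetilde X)-C_1(X)|+\tfrac12|C_2(\widetilde X)-C_2(X)|\\
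&\qquad+\tfrac16\,C_2(X)\,\E|\widetilde V-V| .
\end{align*}
\end{thm}

\begin{proof}
A tilde marks the objects attached to $\widetilde X$. For $h\in\mathcal H_3$, let
\[
Gh(x)=\int_\R\big(h(x+u)-h(x)\big)\nu(du).
\]
Summing the jumps of $h(L_s)$ and taking expectations gives Dynkin's formula $\E h(L_t)-h(0)=\int_0^t\E\,Gh(L_s)\,ds$. The function $Gh$ is $\kappa$-Lipschitz, since $|h''|\le1$, and $\E|L_s|\le\kappa s$. Hence
\[
|\E h(L_t)-h(0)-t\,Gh(0)|\le\kappa^2t^2/2 .
\]
Write $X$ and $\widetilde X$ as sums of $k$ independent copies of $L_{1/k}$ and $\widetilde L_{1/k}$, and replace the summands one at a time. As $\mathcal H_3$ is invariant under translations,
\[
d_{\mathcal H_3}(\widetilde X,X)\le k\,d_{\mathcal H_3}(\widetilde L_{1/k},L_{1/k})\le\sup_{h\in\mathcal H_3}|\widetilde Gh(0)-Gh(0)|+\frac{\kappa^2+\widetilde\kappa^2}{2k}.
\]
The last term vanishes as $k\to\infty$. By Taylor's formula,
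\[
Gh(0)=C_1(X)h'(0)+C_2(X)\int_0^1(1-s)\,\E h''(sV)\,ds,
\]
and likewise for $\widetilde Gh(0)$. Subtract these two identities, and use $|h'|\le1$, $|h''|\le1$ and $|h''(s\widetilde V)-h''(sV)|\le s|\widetilde V-V|$. The result follows, since $\int_0^1(1-s)\,ds=1/2$ and $\int_0^1s(1-s)\,ds=1/6$.
\end{proof}

\noindent
We have $\E V=C_3(X)/C_2(X)$. The bound stated in \cite[Theorem 4.5]{BUV} is thus that of Theorem \ref{thm:two} with $\big||\E\widetilde V|-|\E V|\big|$ in place of $\E|\widetilde V-V|$. Our first example shows that this replacement is not possible. The second gives a normal approximation.

\begin{exmp}[Distinct TSD with three equal cumulants]
Let $Y_m\sim\TSD(m,0,\sqrt m,m,0,\sqrt m)$, which has the cf $(1+z^2/m)^{-m}$. Its first three cumulants are $0,2,0$ for every $m>0$. So the bound of \cite[Theorem 4.5]{BUV} for $d_{\mathcal H_3}(Y_m,Y_1)$ equals $0$. But $\cos\in\mathcal H_3$, and for $m>1$,
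\[
d_{\mathcal H_3}(Y_m,Y_1)\ge\E\cos Y_1-\E\cos Y_m=\tfrac12-(1+1/m)^{-m}>0 .
\]
The choice $m=1+1/n$ gives a counterexample in which the parameters also converge to those of $Y_1$.
\end{exmp}

\begin{exmp}[Normal approximation]
Let $X$ have a TSD and let $Z\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Apply Theorem \ref{thm:two} with $\widetilde X=\sigma Y_m/\sqrt2$. Then $C_1(\widetilde X)=0$, $C_2(\widetilde X)=\sigma^2$ and $\E|\widetilde V|=\sigma\sqrt{2/m}$, and $\widetilde X$ converges in distribution to $Z$ as $m\to\infty$. Using $\E|\widetilde V-V|\le\E|\widetilde V|+\E|V|$ and passing to the limit for each $h\in\mathcal H_3$, we get
\[
d_{\mathcal H_3}(X,Z)\le|C_1(X)|+\frac12\big|C_2(X)-\sigma^2\big|+\frac16\int_\R|u|^3\,\nu(du).
\]
\end{exmp}

\end{document}
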